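# Target Layout Decides the Gaussianity of the VAMP Deep Unfolding Error in Partial Fourier Radar

Claude

*Autonomous unpublished manuscript*

***Abstract*—Radar detectors built on vector AMP deep unfolding (VAMP-DU) assume that the error term is Gaussian with the same variance in every range cell. Existing proofs randomize either the singular vectors of the observation matrix or the target positions. We ask which target layouts have this property under a random partial Fourier matrix. We first derive the limiting error distribution for an arbitrary layout at every fixed depth. We then prove that the usual Gaussian state evolution holds at all depths if and only if the nonconstant Fourier coefficients of the target support tend to zero. Otherwise, the second layer has excess variance at the intermodulation positions $i_1+i_2-i_3$ of the targets. Finally, for firm thresholding at high signal-to-noise ratio, we show that a vacancy in a periodic array has false alarm probability $P_{\rm fa}^{1/\Lambda_k}$ at depth $k$, where $\Lambda_k=1,2,7/2,6,\dots$ is explicit and unbounded.**

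## I. INTRODUCTION

A compressed sensing radar detector needs the distribution of its test statistic in the empty cells. The parameter convergence radar detector (PCRD) of Zhang et al. [1] tests the pseudo-measurement of VAMP-DU [2] against one threshold, computed from one estimated variance. The supporting theorem in [1] assumes Haar singular vectors, and the simulations use a partial Fourier matrix with independently scattered targets. However, ships, coastlines and fences are not scattered independently. It is therefore natural to ask for which layouts one variance is enough.

Earlier results on state evolution (SE) for such matrices are of two types.

The first type removes the layout by symmetry. Rangan et al. [3] and Takeuchi [4] assume Haar singular vectors. Dudeja et al. [5], [6] allow nearly deterministic matrices with random signs, but require i.i.d. signals. Wang et al. [7] allow deterministic signals, but permute the columns at random, which a radar cannot do to its range cells.

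The second type works directly with graph polynomials of the matrix. Gorini et al. [8] treat deterministic Fourier-type matrices, and obtain conditionally Gaussian limits under a "cactus" hypothesis. Their iterations apply the same polynomial in every coordinate, so they contain no target layout.

Linear problems suggest that layout matters. Combs and other additively structured supports are known to be hard for Fourier sampling [9], [10]. An i.i.d. diagonal matrix is asymptotically free from a random circulant matrix [11], whereas random Toeplitz matrices have nonvanishing crossing moments [12]. To our knowledge, neither an SE for general layouts nor a criterion for the usual SE has been given.

This paper makes three contributions. First, we determine the error distribution of VAMP-DU for independent cells with arbitrary, cell-dependent amplitude laws (*Theorem 1*). Second, we give a necessary and sufficient condition on the support for the usual SE (*Theorem 2*). Third, we compute how the loss of false alarm control grows with depth (*Theorem 3*).

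The proofs borrow three devices: separating the linear part of a nonlinearity [6], eliminating degree-two vertices [7], and treating injective trees as Wick products [8], [13]. Here the linear part varies from cell to cell, and its interaction with the circulant matrix produces the new effects.

Section II states the model. Section III derives the error distribution, and Section IV analyzes false alarm control. Section V evaluates the formulas, and Section VI concludes.

## II. PROBLEM FORMULATION

Cells are indexed by $i\in\mathbb Z_N$, and $j$ is the imaginary unit. We identify a function of the cell with a diagonal matrix, and write $\langle\cdot\rangle$ for the average over cells. Let $f_\xi(i)=N^{-1/2}e^{2\pi j\xi i/N}$ and $\hat d(\xi)=\langle d(i)e^{-2\pi j\xi i/N}\rangle$.

Each frequency is transmitted independently with probability $\delta\in(0,1)$, and $A$ consists of the $M$ selected rows $f_\xi^*$. Since $AA^*=I$, white receiver noise can be written as $An$:

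$$y=Az,\qquad z=x+n,\qquad n\sim\mathcal{CN}(0,\sigma^2I),\quad\sigma>0.\tag{1}$$

Here $A,x,n$ are independent. The entries $x(i)$ are independent and uniformly bounded, and $jx(i)$ has the same law as $x(i)$. **These laws may depend arbitrarily on $i$ and $N$.** Any bounded deterministic amplitude profile with independent uniform phases is allowed.

For this matrix, the LMMSE stage of [1, Algorithm 2] returns $\tilde x+cA^*(y-A\tilde x)$ for a scalar $c$, with divergence $1-cM/N$. The scalar cancels in the Onsager correction. Starting from $\tilde x_0=0$, the network is

$$r_k=\tilde x_{k-1}+\frac NMA^*(y-A\tilde x_{k-1}),\qquad \tilde x_k=\frac{\eta(r_k;\hat\theta_k)-\hat\alpha_kr_k}{1-\hat\alpha_k}.\tag{2}$$

The map $\eta$ soft-thresholds real and imaginary parts separately, and $\hat\alpha_k$ is its average slope over the $2N$ real coordinates. For fixed positive learned parameters, $\hat\theta_k$ is a continuous positive function of $M/N,\hat\alpha_1,\dots,\hat\alpha_{k-1}\in(0,1)$. The error term is $w_k=r_k-x$. Given a variance estimate $\hat v$, PCRD declares a target when

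$$|r_k(i)|^2>\hat v\ln(1/P_{\rm fa}).\tag{3}$$

Put $\kappa=(1-\delta)/\delta$ and

$$W=I-A^*A/\delta=\sum_\xi\lambda_\xi f_\xi f_\xi^*.\tag{4}$$

The $\lambda_\xi\in\{1,-\kappa\}$ are i.i.d. with mean $0$ and variance $\kappa$, and $W^2=\kappa I+(1-\kappa)W$. With $\delta$ in place of $M/N$, the linear step reads $r_k=z+W(\tilde x_{k-1}-z)$.

The depth is fixed as $N\to\infty$. Constants do not depend on $i$ or $N$, and $o(1)$ for a matrix refers to the operator norm.

## III. ERROR TERM DISTRIBUTION FOR AN ARBITRARY LAYOUT

We define a cellwise SE. Let $H_0=U_0=-z$. For $k=1,2,\dots$, set

$$L_{k,k-1}=W,\qquad L_{km}=W\sum_{m<l<k}B_{k-1,l}L^\circ_{lm}\quad(0\le m<k-1),\tag{5a}$$

$$D_{km}=\mathbb EL_{km},\qquad L^\circ_{km}=L_{km}-D_{km},\tag{5b}$$

$$\Sigma_{kl}=\sum_{m<k,\;m'<l}\mathbb E\big[L^\circ_{km}C_{mm'}L^{\circ*}_{lm'}\big],\qquad C_{mm'}(i)=\mathbb EH_m(i)\overline{H_{m'}(i)},\tag{5c}$$

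$$R_k(i)=z(i)+G_k(i)+\sum_{m<k}D_{km}(i)H_m(i),\tag{5d}$$

$$U_k(i)=F_k(R_k(i))-z(i)=\sum_{l\le k}B_{kl}(i)G_l(i)+H_k(i).\tag{5e}$$

The matrices $D_{km}$ and $\Sigma_{kl}$ are diagonal by *Lemma 1* (Appendix A). The vector $G(i)=(G_l(i))_l$ has law $\mathcal{CN}(0,\Sigma(i))$ and is independent of $x(i),n(i)$. Further,

$$F_k(r)=\frac{\eta(r;\theta_k)-\alpha_kr}{1-\alpha_k},\qquad\alpha_k=\big\langle\mathbb P(|\mathrm{Re}\,R_k(i)|>\theta_k)\big\rangle,$$

where $\theta_k$ is computed from $\delta,\alpha_1,\dots,\alpha_{k-1}$. The last equality in (5e) is a linear regression. It defines $B_{kl}(i)$ and a residual $H_k(i)$ orthogonal to $G_1(i),\dots,G_k(i)$. *Lemma 2* (Appendix B) shows that the recursion is well defined.

*Theorem 1.* Let $\psi_i$ be deterministic test functions with $|\psi_i(u)-\psi_i(u')|\le C(1+|u|+|u'|)|u-u'|$. For every fixed $K$,

$$\big\langle\psi_i(x(i),r_1(i),\dots,r_K(i))-\mathbb E\psi_i(x(i),R_1(i),\dots,R_K(i))\big\rangle\to0\tag{6}$$

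in probability.

*Proof.* Step 1 constructs a family of asymptotically Gaussian polynomials indexed by trees. Step 2 approximates the network by these polynomials.

### A. Step 1: A Calculus of Trees

A *word* is a product of boundedly many factors, each equal to $W$ or to a bounded deterministic diagonal matrix. Write $Y\prec N^{-1/2}$ if $\|Y\|_{L^m}=O(N^{-1/2+\epsilon})$ for all $m,\epsilon>0$, uniformly in any indices. This property passes to maxima over polynomially many indices.

A matrix is *tame* if it is a bounded sum of words plus a bounded remainder of operator norm $\prec N^{-1/2}$. By *Lemma 1*, a tame matrix is entrywise within $\prec N^{-1/2}$ of a bounded deterministic diagonal matrix. Hence tame matrices are closed under sums, products, adjoints and taking diagonal parts.

A *diagram* $\Gamma$ is a fixed connected directed multigraph with a root. Each edge $e$ carries a tame matrix $X_e$. Each non-root vertex $v$ carries a weight $b_v(l)$, which is a polynomial in $z(l),\overline{z(l)}$. Its degree and coefficients are bounded and deterministic, and the coefficients may depend on the cell $l$. We impose a *charge rule*: replacing $z$ by $jz$ multiplies $b_v$ by $j^{\mathrm{in}(v)-\mathrm{out}(v)}$. The root weight may be any such polynomial in $x,n,\bar x,\bar n$, with no charge rule. Define

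$$Z_\Gamma(i)=\sum_{\iota\text{ injective},\ \iota(\mathrm{root})=i}\ \prod_{e=(u,v)}X_e(\iota u,\iota v)\prod_vb_v(\iota v).$$

The complex conjugate is again a diagram value, with reversed edges.

A diagram is *reduced* if three conditions hold:

- It has no loops.
- Every undirected cycle contains the root.
- Every non-root vertex with $\mathrm{in}(v)=\mathrm{out}(v)=1$ has $\mathbb Eb_v(l)=0$ for all $l$.

A product $\prod_aZ_{\Gamma_a}(i)$ is a sum over *gluings*. A gluing identifies the roots and partitions the other vertices into classes, each with at most one vertex from each $\Gamma_a$. Let $\mathbb E_z$ denote expectation given $W$.

By *Lemma 3* (Appendix C), a gluing of reduced diagrams has $\mathbb E_zZ\prec N^{-1/2}$ unless all $\Gamma_a$ are trees and the gluing is a *doubled tree*. This means that each non-root class has two vertices, and that the glued graph is a tree with every edge doubled. We draw four consequences.

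*(P1) Gaussianity.* A *branch* is a reduced tree whose root has degree one and weight one. A reduced tree consists of a root weight and several branches. In a doubled tree, each component left after deleting the root was attached by two edges. It therefore consists of two branches, from different $\Gamma_a$.

After the weights are replaced by their means, the value factorizes over these components up to $\prec N^{-1/2}$. Indeed, a label shared by two components creates a vertex with four edge-disjoint paths to the root, which is negligible by *Lemma 3*(i). Thus, for reduced trees and uniformly in $i$,

$$\mathbb E\prod_aZ_{\Gamma_a}(i)=\mathbb E\Big[\prod_ab_{\mathrm{root},a}(i)\Big]\sum_{\text{pairings}}\prod_{\{\tau,\tau'\}}\mathbb E[Z_\tau(i)Z_{\tau'}(i)]+o(1).\tag{7}$$

The sum runs over pairings of all branches with no pair inside one $\Gamma_a$.

A *tree field* is a finite sum of branches whose root edge points away from the root. It is multiplied by $j$ under $z\mapsto jz$, so tree fields have zero pseudo-covariance. Let $\tilde g$ be a tuple of tree fields with covariance $\tilde\Sigma(i)$, and let $\tilde G(i)\sim\mathcal{CN}(0,\tilde\Sigma(i))$ be independent of $x(i),n(i)$. Then

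$$\max_i\big|\mathbb E\psi_i(x(i),n(i),\tilde g(i))-\mathbb E\psi_i(x(i),n(i),\tilde G(i))\big|\to0\tag{8}$$

for locally equicontinuous $\psi_i$ with a common polynomial bound. For polynomials this is (7). In general, take any sequence of cells, pass to a subsequence on which $\psi_i$, $\tilde\Sigma(i)$ and the law of $x(i)$ converge, and apply the method of moments.

*(P2) Wick products.* Equation (7) is also the moment formula for Gaussian Wick products. If $\Gamma$ has root weight $b$ and branches $\tau_1,\dots,\tau_s$, expanding the square therefore gives

$$\max_i\mathbb E\big|Z_\Gamma(i)-b(i)\,{:}Z_{\tau_1}(i)\cdots Z_{\tau_s}(i){:}\big|^2\to0.\tag{9}$$

*(P3) Matrix multiplication.* Call a tree $\Gamma$ *plantable* if attaching a new root, by an edge directed to the old root, gives a branch $\Gamma^+$. Let that edge carry a tame matrix $X$ with zero diagonal. Then

$$XZ_\Gamma=Z_{\Gamma^+}+\sum_vZ_{\Gamma^+/v},$$

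where $\Gamma^+/v$ merges the new root with a non-root vertex $v$ of $\Gamma$. Each $\Gamma^+/v$ is reduced and is not a tree, so its second moment tends to zero. Hence, for a finite sum $\tilde h$ of plantable trees, $X\tilde h$ is a tree field up to $o(1)$ in $L^2$ at every cell.

For two such sums,

$$\mathbb E\big[(X\tilde h)(i)\overline{(X'\tilde h')(i)}\big]=\mathbb E[X\tilde CX'^*]_{ii}+o(1),\qquad\tilde C(l)=\mathbb E\tilde h(l)\overline{\tilde h'(l)}.\tag{10}$$

Indeed, a gluing that keeps the two old roots distinct is not a doubled tree. The other gluings sum to $\sum_lX_{il}\overline{X'_{il}}\,\mathbb E_z\tilde h(l)\overline{\tilde h'(l)}$. By *Lemma 3*(i), we may replace this $\mathbb E_z$ by $\mathbb E$.

*(P4) Averaging.* Let $\Gamma$ be a tree with at least one edge, and let $i\ne i'$. Expand $Z_\Gamma(i)\overline{Z_\Gamma(i')}$ according to coincidences of labels. The term without coincidences has mean zero, by the charge rule at a leaf. The others are connected with two pinned vertices, and are negligible by *Lemma 3*(i). Thus $\langle Z_\Gamma\rangle\to0$ in $L^2$.

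Trees without edges are independent across cells. By (9), the cell average of polynomials in $x,n,\tilde g$, with bounded degrees and coefficients, therefore concentrates around its mean.

### B. Step 2: Approximating the Network by Trees

First run (2) with the deterministic parameters $\delta,\theta_k,\alpha_k$. By *Lemma 2*, $R_k(i)$ and $H_k(i)$ are uniformly Lipschitz functions of $(z(i),G_1(i),\dots,G_k(i))$, and they commute with multiplication by $j$. Define

$$h_0=-z,\qquad g_k=\sum_{m<k}L^\circ_{km}h_m,$$

and let $h_k(i)$ be $H_k(i)$ evaluated at $(z(i),g_1(i),\dots,g_k(i))$. Induction using (5a) and (5e) gives $r_k=z+\sum_mL_{km}h_m$. Hence $r_k(i)$ is $R_k(i)$ evaluated at the same point.

We measure distances by the seminorm $\limsup_N\langle\mathbb E|\cdot|^2\rangle^{1/2}$ and prove the following by induction on $k$.

*Claim $k$.* For every $\epsilon\in(0,1)$, the vectors $g_1,\dots,g_k$ are within $\epsilon$ of tree fields, and $h_0,\dots,h_{k-1}$ are within $\epsilon$ of sums of plantable trees. Moreover, $\langle|\mathbb Eg_l\overline{g_{l'}}-\Sigma_{ll'}|\rangle\to0$ for $l,l'\le k$.

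Claim $0$ is empty. Assume Claim $k$, and let $\tilde g$ be the approximating tree fields. The average trace-norm distance between $\tilde\Sigma(i)$ and $\Sigma(i)$ is then $O(\epsilon)$.

Couple $G(i)=\Sigma(i)^{1/2}\zeta$ and $\tilde G(i)=\tilde\Sigma(i)^{1/2}\zeta$, with $\zeta$ standard complex Gaussian. The Powers–Størmer inequality $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_F^2\le\|\Sigma-\tilde\Sigma\|_{\rm tr}$ [14] puts $G$ within $O(\sqrt\epsilon)$ of $\tilde G$. Using (8) and letting $\epsilon\to0$, we obtain

$$\big\langle|\mathbb E\psi_i(x(i),n(i),g(i))-\mathbb E\psi_i(x(i),n(i),G(i))|\big\rangle\to0\tag{11}$$

for test functions as in the theorem. In particular, $\langle|\mathbb Eh_m\overline{h_{m'}}-C_{mm'}|\rangle\to0$ for $m,m'\le k$.

Next, choose polynomials $p_i$ within $\epsilon$ of $H_k(i)$ in $L^2$ under the law of $(z(i),\tilde G(i))$. They can be taken from a finite set independent of $N$. This is because polynomials are dense under each such law, and the possible triples of scene law, covariance and Lipschitz function form a precompact family on which the error of a fixed polynomial is continuous. Averaging over the four rotations makes $p_i$ commute with $j$ without increasing the error.

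Subtract from $p_i$ the linear function $\sum_l(\mathbb E\,\partial p_i/\partial g_l)\,g_l$. By Stein's identity, this is its orthogonal projection onto the span of $\tilde G(i)$. The residual $H_k(i)$, evaluated at $G(i)$, is orthogonal to $\zeta$. So the subtracted part has seminorm $O(\sqrt\epsilon)$.

Now expand $p_i$ in Wick monomials of $\tilde g$ and $\overline{\tilde g}$, with coefficients depending on $z(i)$. Commutation with $j$ gives the charge rule for these coefficients after planting. The subtraction makes the coefficient of each $\tilde g_l$ have mean zero. By (9), $p_i(z(i),\tilde g(i))$ is a sum $\tilde h_k$ of plantable trees up to $o(1)$. By (8) and Lipschitz continuity, $\tilde h_k$ is within $O(\sqrt\epsilon)$ of $h_k$.

Each $L^\circ_{lm}$ is bounded and has a negligible diagonal. Thus (P3) approximates $g_{k+1}$ by a tree field. Its covariances follow from (10), (11) and the bound $\langle|(XdX'^*)_{ii}|\rangle\le\|X\|\|X'\|\langle|d|\rangle$ for diagonal $d$. This proves Claim $k+1$.

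To obtain (6), replace $g$ by $\tilde g$, approximate the test functions by polynomials in the same way, and apply (P4) and (11).

Finally, restore the empirical parameters. Suppose that $\hat\alpha_l-\alpha_l\to0$ in probability for $l<k$. Then $\hat\theta_l-\theta_l\to0$ for $l\le k$, and the two versions of $r_k$ differ by $o(\sqrt N)$ in norm. So (6) holds through layer $k$. Since $R_k(i)$ has a uniformly bounded density and bounded second moment, Lipschitz approximation of the indicator gives $\hat\alpha_k-\alpha_k\to0$. This closes the induction. □

## IV. ANALYSIS OF FALSE ALARM CONTROL

### A. Layouts with a Gaussian Error Term

Let $S\subset\mathbb Z_N$ be deterministic, with $\rho=|S|/N$ converging in $(0,1)$. Let $x(i)=0$ off $S$. On $S$, let $x(i)$ have one fixed law with $\mathbb E|x(i)|^2=a^2>0$. The usual scalar SE is

$$v_k=\frac{\sigma^2}\delta+\kappa\big\langle\mathbb E|F_{k-1}(x(i)+\sqrt{v_{k-1}}\,\zeta)-x(i)|^2\big\rangle,\qquad F_0=0,\tag{12}$$

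where $\zeta\sim\mathcal{CN}(0,1)$ and $\alpha_k$ is computed from $x(i)+\sqrt{v_k}\zeta$. It depends on $S$ only through $\rho$. Define the intermodulation density

$$J_S(i)=N^{-2}\,\#\{(i_1,i_2,i_3)\in S^3:\ i_1+i_2-i_3=i\}.$$

*Theorem 2.* The following are equivalent.

(a) $\max_{\xi\ne0}|\hat1_S(\xi)|\to0$.

(b) For every $k$, (6) holds for test functions of $(x(i),r_k(i))$, with $R_k(i)$ replaced by $x(i)+\sqrt{v_k}\zeta$.

(c) The empirical law of $w_2$ converges in probability to a centered circular Gaussian law.

Moreover, for every $S$, the error $R_2(i)-x(i)$ is circular Gaussian with variance

$$v_2(i)=v_2+\kappa^2\beta^2a^2\big(J_S(i)-\rho^3\big).\tag{13}$$

Here $\beta=(\pi_1-\pi_0)/(1-\alpha_1)$, where $\pi_1$ and $\pi_0$ are the values of $\mathbb P(|\mathrm{Re}\,R_1(i)|>\theta_1)$ on and off $S$.

*Proof.* We begin with (13). Since $L_{10}=W$, the first-layer error has law $\mathcal{CN}(0,v_1)$. Stein's identity gives $B_{11}=b:=\beta(1_S-\rho)$. Shifting a centered Gaussian strictly decreases the mass of $[-\theta_1,\theta_1]$, so $\beta$ has a positive limit.

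We have $L_{21}=W$ and $L_{20}=WbW$. Since $f_\xi^*bf_\xi=\langle b\rangle=0$, a term vanishes whenever the two factors $W$ around one $b$ carry the same frequency. This gives $D_{20}=0$ and removes the cross terms in (5c). In $\mathbb E[WbWC_{00}WbW]$, only the nested and crossing pairings of frequencies remain:

$$\Sigma_{22}(i)=\kappa\langle C_{11}\rangle+\kappa^2\langle b^2\rangle\langle C_{00}\rangle+\frac{\kappa^2}{N^2}\sum_{s,t}b(i+s)\,C_{00}(i+s+t)\,b(i+t).$$

The first two terms sum to $\kappa\langle\mathbb E|U_1|^2\rangle$. Whenever $R_{k-1}=z+G_{k-1}$ follows the scalar SE, Stein's identity gives $\langle\mathbb EF_{k-1}(R_{k-1})\bar n\rangle=0$, and hence

$$\sigma^2+\kappa\langle\mathbb E|U_{k-1}|^2\rangle=v_k.\tag{14}$$

Since $C_{00}=\sigma^2+a^21_S$, the third term is

$$\kappa^2\beta^2a^2\sum_{\xi\ne0}|\hat1_S(\xi)|^2\,\hat1_S(\xi)\,e^{2\pi j\xi i/N}=\kappa^2\beta^2a^2(J_S(i)-\rho^3).$$

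This proves (13).

(b)⇒(c) is immediate.

(c)⇒(a). By *Theorem 1*, the mixture $\langle\mathcal{CN}(0,v_2(i))\rangle$ has a Gaussian limit. The variances are bounded, so its second and fourth moments converge as well. This forces

$$\langle(v_2(i)-v_2)^2\rangle=\kappa^4\beta^4a^4\sum_{\xi\ne0}|\hat1_S(\xi)|^6\to0.$$

(a)⇒(b). Call a bounded diagonal matrix $d$ *flat* if $\max_\xi|\hat d(\xi)|\to0$, including $\xi=0$. We prove by induction, uniformly in the cell, that

$$D_{km}=o(1),\quad\sigma^2+\Sigma_{kk}=v_k+o(1),\quad B_{kl}=o(1)\ \ (l<k),\quad B_{kk}=b_k+o(1),$$

where $b_k$ is a bounded real multiple of $1_S-\rho$. By (a), each $b_k$ is flat.

Assume this below layer $k$, and write (5a) as $L_{km}=WV_m$. Then $V_{k-1}=I$, and $V_m=b_{k-1}W\cdots b_{m+1}W+o(1)$ for $m<k-1$. *Lemma 4* (Appendix D), with $C_{mm'}$ as its exceptional factor, gives $D_{km}=o(1)$ and

$$\Sigma_{kk}=\kappa\sum_{m,m'}\langle\mathbb EV_mC_{mm'}V_{m'}^*\rangle+o(1)=\kappa\langle\mathbb E|U_{k-1}|^2\rangle+o(1).$$

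The last equality uses (5c), (5e) and $\mathbb EV_m=0$ for $m<k-1$. By (14), $\sigma^2+\Sigma_{kk}=v_k+o(1)$.

Thus $R_k=z+G_k+o(1)$ in $L^2$, and $\alpha_k$ approaches its scalar value. Since $\Sigma(i)^{-1}$ is bounded, the regression coefficients are within $o(1)$ of those of $F_k(z+G_k)-z$. Stein's identity gives them the stated form. *Theorem 1* now yields (b). □

Condition (a) holds almost surely for independently scattered targets. By Gauss sums, it also holds for deterministic layouts such as the power residues of a fixed order modulo a prime $N$. For these layouts, (3) with $\hat v-v_k\to0$ attains $P_{\rm fa}$ on every prescribed set of empty cells of positive density.

Condition (a) fails for an extended target. Let $S$ be an interval with $\rho\le1/3$. At distance $tN$ from $S$, we have $J_S=(\rho-t)_+^2/2+o(1)$. At the second layer, the fraction of empty cells that trigger (3) is

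$$\frac1{N-|S|}\sum_{i\notin S}P_{\rm fa}^{\hat v/v_2(i)}+o(1).$$

The logarithm of the limit is strictly convex in $\ln P_{\rm fa}$ and vanishes at $P_{\rm fa}=1$. Consequently, **any one value of $\hat v$ attains the nominal rate for at most one $P_{\rm fa}\in(0,1)$.** A better variance estimator cannot remove this defect.

### B. Growth of False Alarms with Depth

Unfolded networks also use piecewise linear shrinkage [2]. In this subsection, $\eta$ applies a firm threshold [15] to each real coordinate. This is the odd function that equals $0$ on $[0,1/3]$, equals $t$ for $t\ge2/3$, and is linear in between.

Let $pq$ divide $N$. Place targets, uniform on $\{\pm1\pm j\}$, at the multiples of $q$, except for *vacancies* at the multiples of $pq$. Take $\sigma=e^{-q}$, so that residual sidelobes dominate the noise.

Define the Chebyshev polynomials $Q_0=1$, $Q_1=s$, $Q_{k+1}=sQ_k-Q_{k-1}$. For $s\sim\mathcal N(0,1)$, put

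$$\Lambda_k=\frac{\mathbb E\big[Q_{k-1}(s)^2/|\mathfrak m(s)|^2\big]}{\mathbb E\,Q_{k-1}(s)^2},\qquad\mathfrak m(s)=-j\int_0^\infty e^{jst-t^2/2}\,dt.\tag{15}$$

*Theorem 3.* Fix $k$, $\delta$ and $P_{\rm fa}$, and use (3) with $\hat v=2(\kappa/q)^k\,\mathbb EQ_{k-1}(s)^2$. Let $N\to\infty$, then $q\to\infty$, then $p\to\infty$. The false alarm probability tends to $P_{\rm fa}$ at every cell that is not a multiple of $q$, and to $P_{\rm fa}^{1/\Lambda_k}$ at every vacancy. Moreover, $\Lambda_k\to\infty$ as $k\to\infty$.

*Proof.* Let $\Pi=1_S$, $\rho=(p-1)/(pq)$ and $B=(\Pi-\rho I)/(1-\rho)$. Put $Y_0=\Pi$ and $Y_k=WBY_{k-1}$. Without noise or thresholding mistakes, and with $\delta$ in place of $M/N$, the network would output $\bar r_k=x-Y_kx$. We compute $e_k(i)=\mathbb E(Y_kY_k^*)_{ii}$ and then justify this replacement.

Restriction to $pq$-periodic vectors shows that $e_k(i)$ can be computed with $N=pq$. The identity for $W^2$ gives

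$$(1-\rho)Y_{k+1}=W\Pi Y_k-\rho\kappa BY_{k-1}-\rho(1-\kappa)Y_k.\tag{16}$$

Write $W_{il}=\omega(i-l)$, so that $\mathbb E\omega(t)\omega(t')=\frac\kappa{pq}1[t+t'=0]$. Joint cumulants of $\sqrt q\,\omega$ of order at least three are uniformly $O(q^{-1/2})$. Hence the restriction of $\sqrt{q/\kappa}\,W$ to the $p$ multiples of $q$ converges in moments to a circulant matrix $\Xi$ with i.i.d. $\mathcal N(0,1)$ eigenvalues. Let $\Xi'$ be its restriction to $S$, and let $\gamma$ be the vacancy's column restricted to $S$.

By induction in (16), the entries of $Y_k$ are $O(q^{-k/2})$ in every $L^m$. The last term of (16) is therefore negligible, and so is the middle term on rows outside $S$. It follows that the $S\times S$ block of $(q/\kappa)^{k/2}Y_k$ tends to $\tilde Q_k(\Xi')$, where

$$\tilde Q_0=1,\qquad\tilde Q_1=s,\qquad\tilde Q_{k+1}=s\tilde Q_k-(1-1/p)\tilde Q_{k-1}.$$

Outside $S$, $Y_k$ agrees with $W\Pi Y_{k-1}$ to leading order. If $q\nmid i$, the entries $\sqrt{q/\kappa}\,W_{il}$ for $l\in S$ have covariance $I/p$ and are asymptotically independent of $\Xi$. Thus

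$$(q/\kappa)^ke_k(i)\to\begin{cases}p^{-1}\,\mathbb E\,\mathrm{tr}\,\tilde Q_{k-1}(\Xi')^2,&q\nmid i\quad\text{(uniformly)},\\ \mathbb E\,\gamma^*\tilde Q_{k-1}(\Xi')^2\gamma,&i\text{ a vacancy}.\end{cases}\tag{17}$$

Now let $p\to\infty$. Deleting one row and column changes $\mathrm{tr}\,\Xi^t$ by $O(\|\Xi\|^t)$, so the first line tends to the denominator of (15).

For the second line, circulant symmetry and the Schur complement give

$$\gamma^*(u-\Xi')^{-1}\gamma=u-\Xi_{00}-\frac1{p^{-1}\mathrm{tr}(u-\Xi)^{-1}}.$$

Expanding at infinity makes each $\gamma^*\Xi'^t\gamma$ a fixed polynomial in the empirical moments of $p$ independent Gaussians. The limits are the moments of the measure with Cauchy transform $u-1/\mathfrak m(u)$, because $\mathfrak m$ is the Gaussian Cauchy transform. This is the associated Hermite measure [16]. By Stieltjes inversion, its density is the Gaussian density divided by $|\mathfrak m|^2$. So the second line tends to the numerator of (15).

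We now compare $r_k$ with $\bar r_k$. Call a quantity *tiny* if it exceeds $e^{-cq}$ with probability at most $e^{-cq}+o_N(1)$, for some $c>0$ and all large $q$.

Given $W$, $(Y_lx)(i)$ is a Rademacher sum. By *Lemma 1*, its variance is $2e_l(i)+o_N(1)$, and $e_l(i)=O(1/q)$ for $l\ge1$. Hoeffding's and Markov's inequalities show that the fraction of cells with $|(Y_lx)(i)|>1/6$ is tiny, and that $N^{-1/2}\|\eta(\bar r_l)-\Pi\bar r_l\|$ is tiny.

Suppose that $N^{-1/2}\|r_l-\bar r_l\|$ is tiny, as it is for $l=1$. Then $|r_l(i)-x(i)|<1/3$ outside a tiny fraction of cells, so $|\hat\alpha_l-\rho|$ is tiny. Lipschitz continuity carries the supposition to $l+1$. The model is invariant under shifts by $pq$, so $|r_k(i)-\bar r_k(i)|$ is tiny at each individual cell.

For $i\notin S$, *Lemma 1* and Lindeberg's theorem give $\bar r_k(i)\Rightarrow\mathcal{CN}(0,2e_k(i))$ as $N\to\infty$. Together with (17), this proves both false alarm limits.

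Finally, $Q_k$ is monic with all roots in $[-2,2]$. Hence $|Q_k|\le(T+2)^k$ on $[-T,T]$, while $|Q_k|\ge(T+3)^k$ for $|s|\ge T+5$. The Gaussian law tilted by $Q_{k-1}^2$ therefore escapes every bounded interval. Since $\mathfrak m(s)\to0$ as $|s|\to\infty$, we obtain $\Lambda_k\to\infty$. □

## V. NUMERICAL EVALUATION

The values below come from the formulas above, not from simulation. The even moments of the associated Hermite measure are $1,2,10,74,706,8162,110410$. Substituting them into (15) gives Table I.

**TABLE I.** Limiting false alarm probability at a vacancy for nominal $P_{\rm fa}=10^{-6}$

| Depth $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\Lambda_k$ | 1 | 2 | 7/2 | 6 | 361/43 | 980/93 | 50761/4027 |
| Probability | $10^{-6}$ | $10^{-3}$ | 0.019 | 0.10 | 0.19 | 0.27 | 0.33 |

The table concerns firm thresholding with negligible noise. Vacancies form a vanishing fraction of the empty cells in this limit, so a false alarm rate pooled over all cells would not reveal them.

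The effect is much weaker when noise dominates. Take $\delta=0.6$, $\rho=0.03$ and $a^2/\sigma^2=13$ dB, comparable to the settings of [1]. Beside an extended target, the excess in (13) is then at most about $2\times10^{-4}a^2$, or $0.3\%$ of the noise floor $\sigma^2/\delta$.

## VI. CONCLUSION

Under random partial Fourier sampling, the error term of VAMP-DU follows the cellwise SE (5) for every layout at every fixed depth. For targets with a common law, this reduces to one Gaussian variance at all depths exactly when the support has no large nonconstant Fourier coefficient. Otherwise, the second layer already has excess variance at the intermodulation positions of the targets. With firm thresholding and strong periodic targets, depth drives the false alarm probability at the vacancies toward one while the other empty cells remain calibrated.

## APPENDIX A

*Lemma 1.* For every word $X$, the matrix $\mathbb EX$ is diagonal, and $X_{il}-\mathbb EX_{il}\prec N^{-1/2}$.

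*Proof.* Conjugation by $\mathrm{diag}(e^{2\pi ji/N})$ shifts the frequencies, so it preserves the law of $X$. Thus $\mathbb EX$ commutes with a diagonal matrix having distinct entries, and is diagonal.

We use the moment Efron–Stein inequality [17]. If $Y$ is a function of independent variables, and altering the $\nu$-th changes it by at most $\Delta_\nu$, then $\|Y-\mathbb EY\|_{L^m}\le C_m\|(\sum_\nu\Delta_\nu^2)^{1/2}\|_{L^m}$ for $m\ge2$.

Altering $\lambda_\nu$ adds a bounded multiple of $f_\nu f_\nu^*$ to each factor $W$. Expanding, and singling out the first and last insertion, gives

$$\|u^*(X-\mathbb EX)v\|_{L^m}^2\le C\sum_{X',X''}\Big\|\sum_\nu|u^*X'f_\nu|^2\,|f_\nu^*X''v|^2\Big\|_{L^{m/2}}\tag{18}$$

for deterministic unit vectors $u,v$. Here $X'$ is the prefix before a factor $W$, and $X''$ is the suffix after the same or a later factor $W$.

Let $u$ be a coordinate vector. We show $u^*(X-\mathbb EX)v\prec N^{-1/2}$ by induction on the number of factors $W$. Since $\mathbb EX'$ is diagonal, the induction hypothesis gives $\max_\nu|u^*X'f_\nu|\prec N^{-1/2}$. Also $\sum_\nu|f_\nu^*X''v|^2\le C$. Now (18) completes the induction. □

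## APPENDIX B

*Lemma 2.* Up to any fixed depth, and uniformly in $i$ and $N$, the following hold. The quantities $\Sigma(i)$, $\Sigma(i)^{-1}$, $B_{kl}(i)$, $D_{km}(i)$ and the density of $R_k(i)$ are bounded. The $\alpha_k$ stay in a compact subset of $(0,1)$. The functions $R_k(i)$ and $H_k(i)$ are Lipschitz and commute with multiplication by $j$.

*Proof.* We add to the induction hypothesis that $H_{k-1}(i)$ has $L^2$ distance at least $c>0$ from the span of $H_0(i),\dots,H_{k-2}(i)$. For $k=1$, take $c=\sigma$.

Equation (5c) defines a bounded positive semidefinite matrix. In the variance it assigns to $G_k(i)-\sum_{l<k}c_lG_l(i)$, the coefficient of $H_{k-1}(i')$ is $W_{ii'}$. That variance is therefore at least $c^2\sum_{i'}\mathbb E|W_{ii'}|^2=c^2\kappa$.

Hence $\Sigma(i)^{-1}$ is bounded, and $R_k(i)=Y+t\zeta$. Here $Y$ depends on $z(i)$ and the earlier Gaussians and is bounded in $L^2$, $\zeta$ is an independent standard complex Gaussian, and $t$ lies in a compact subset of $(0,\infty)$. This gives the bounds on the density and on $\alpha_k$. The remaining assertions follow from (5d), (5e) and $\eta(jr)=j\eta(r)$.

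Given the past, $H_k(i)$ minus any combination of earlier residuals equals $\eta(Y+t\zeta;\theta_k)/(1-\alpha_k)$ minus an affine function of $\zeta$. The distance of $\eta(Y+t\zeta;\theta)$ from affine functions is positive and continuous in $(Y,t,\theta)$. Since $|Y|\le C$ with probability at least $1/2$, the added hypothesis holds at the next layer. □

## APPENDIX C

In part (i) below, we allow one or two *pinned* vertices, which have prescribed distinct labels. The charge rule is imposed at the other vertices. Paths and cycles ignore edge directions.

*Lemma 3.* (i) For a connected diagram, $\mathbb E_zZ$ is within $\prec N^{-1/2}$ of a bounded deterministic number. It is $\prec N^{-1/2}$ if there are two pinned vertices, or if two distinct vertices are joined by three edge-disjoint paths.

(ii) A gluing of reduced diagrams has $\mathbb E_zZ\prec N^{-1/2}$ unless they are all trees and the gluing is a doubled tree.

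*Proof.* (i) Labels are distinct, so $\mathbb E_z$ replaces each weight by its mean. By the charge rule, the result vanishes unless $\mathrm{in}(v)\equiv\mathrm{out}(v)\pmod4$ at every unpinned vertex. For graphs with this property, we induct on the number of vertices, allowing diagonals of tame matrices as weights. Loops are absorbed into the weights.

Suppose that an unpinned vertex $v$ has degree two. It then has one incoming and one outgoing edge. Summing over its label without restriction replaces them by one edge carrying a tame matrix $Xb_vX'$. We then subtract the terms in which $v$ shares its label with another vertex.

All resulting graphs are connected, have fewer vertices, and keep the congruence and the number of pins. Two vertices joined by three edge-disjoint paths are both different from $v$, so they remain distinct and remain so joined.

If no such $v$ exists, there are two cases. A single vertex gives a diagonal entry of a tame matrix. Otherwise, the $t\ge0$ unpinned vertices have degree at least four, and a pinned vertex has positive degree. There are then at least $2t+1$ edges, each contributing an off-diagonal entry. The sum has at most $N^t$ terms, so it is $\prec N^{-1/2}$.

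(ii) By (i), we may assume that the glued graph has even degrees and that no two vertices are joined by three edge-disjoint paths. It is then a loopless cactus: each edge lies on exactly one cycle.

Suppose that a non-root class consists of a single vertex $v\in\Gamma_a$. If $v$ has degree two, its weight has mean zero, by reducedness or by the charge rule, and the gluing contributes nothing.

If $v$ has degree at least four, it lies on two cycles, and it separates the rest of one of them from the root. Every other $\Gamma_{a'}$ is connected to the root without using $v$. So this cycle belongs entirely to $\Gamma_a$ and avoids the root, which is impossible in a reduced diagram.

We may therefore assume that every non-root class has at least two vertices. Let the diagrams have $V$ non-root vertices and $E\ge V$ edges in total, and let there be $t\le V/2$ non-root classes. The cactus has $E-t$ cycles, each of length at least two, so $E\ge2(E-t)$. Thus $V\le E\le2t\le V$. Equality throughout says that each diagram is a tree, each class has two vertices, and each cycle has length two. □

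## APPENDIX D

*Lemma 4.* Let $X=d_0Wd_1\cdots Wd_s$, with bounded deterministic diagonal factors. If all $d_t$ are flat, then $\mathbb E[WXW]=o(1)$. If all but at most one are flat, then $\mathbb E[WXW]=\kappa\langle\mathbb EX\rangle I+o(1)$.

*Proof.* Put $X_t=d_0W\cdots Wd_t$ and $T_t=d_{t+1}W\cdots d_sW$, with $T_s=I$. Let $X_t^{(\xi)}$ be $X_t$ with $\lambda_\xi$ set to zero.

Expand the first factor $W$ by (4), and telescope $XW$ at the first occurrence of $\lambda_\xi$. The term with no such occurrence has mean zero. Hence

$$\mathbb E[WXW]_{ii}=\sum_{t=0}^s\mathbb E\sum_\xi\lambda_\xi^2\,a_{t,\xi}\,f_\xi(i)\,(f_\xi^*T_t)_i,\qquad a_{t,\xi}=f_\xi^*X_t^{(\xi)}f_\xi.\tag{19}$$

By Cauchy–Schwarz, changing each $a_{t,\xi}$ by a uniform $o(1)$ in $L^2$ changes (19) by $o(1)$. Expanding $W-\lambda_\xi f_\xi f_\xi^*$ also shows that $a_{t,\xi}-f_\xi^*X_tf_\xi$ is a bounded combination of products of at least two factors $f_\xi^*X'f_\xi$, where the $X'$ are disjoint segments of $X_t$.

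*All factors flat.* Define $\Phi(X)=\max_\xi\mathbb E\sum_\nu|f_\xi^*Xf_\nu|^4$. We prove $\Phi(X)\to0$ and $\mathbb E[WXW]\to0$ together, by induction on $s$.

For $s=0$, Parseval's identity gives $\Phi(X)=\sum_\nu|\hat d_0(\nu)|^4\to0$. For $s\ge1$, we have $\mathbb EX=o(1)$, either by $\mathbb EW=0$ or by the induction hypothesis. Apply (18) with $m=4$, $u=f_\xi$ and $v=f_{\nu'}$, square, and sum over $\nu'$. The array $|f_\nu^*X''f_{\nu'}|^2$ has bounded row and column sums, so Schur's test gives

$$\Phi(X)\le C\|\mathbb EX\|^4+C\sum_{t<s}\Phi(X_t)\to0.$$

In either case, every $a_{t,\xi}$ tends to zero in $L^2$. Then (19) gives $\mathbb E[WXW]=o(1)$.

*One exception.* Each product in the expansion of $a_{t,\xi}$ contains a segment without the exceptional factor. Thus $a_{t,\xi}=f_\xi^*X_tf_\xi+o(1)$ in $L^2$.

By (18) and Cauchy–Schwarz, the variance of $f_\xi^*X_tf_\xi$ is at most $C\sum\Phi(X')^{1/2}\Phi(X''^*)^{1/2}$. This tends to zero, because $\Phi$ is always bounded and one of $X',X''$ has only flat factors. The mean is $\langle\mathbb EX_t\rangle$, since $\mathbb EX_t$ is diagonal. Therefore

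$$\mathbb E[WXW]=\sum_{t=0}^s\langle\mathbb EX_t\rangle\,\mathbb E[W^2T_t]+o(1).$$

Let $t<s$. If $X_t$ has only flat factors, then $\langle\mathbb EX_t\rangle\to0$. Otherwise $T_t$ has only flat factors, and $\mathbb E[W^2T_t]=\kappa\mathbb ET_t+(1-\kappa)\mathbb E[WT_t]\to0$ by the first part. The remaining term, $t=s$, equals $\kappa\langle\mathbb EX\rangle I$. □
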